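# A Short Regret Analysis of Agile Randomized Q-Learning, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** RandomizedQ (Wang, Xu and Chi, 2025) explores by drawing its learning rates at random. Its main guarantee is a regret bound of $\widetilde O(\sqrt{H^5SAT})$ for $T$ episodes of length $H$ with $S$ states and $A$ actions. The existing argument relies on a backward martingale, Rosenthal's inequality, deviation bounds for a minimal Kullback–Leibler divergence, and a Gaussian lower bound for Dirichlet tails. We replace these with two short lemmas about sums of independent Gamma variables. We also find that the statement needs a qualification. It leaves a prior count $n_0$ unspecified, and it is false when $n_0$ is at most polylogarithmic in $T$. We prove the bound $O(\sqrt{H^5SAT}\log(SAHT/\delta))$, with probability $1-\delta$, for the unmodified algorithm when $n_0\ge HT$. The same bound holds for every $n_0$ after a one-line repair that keeps the step-wise policy updates.

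## 1 Introduction

A model-free reinforcement learning (RL) agent must decide where to explore without estimating the transition kernel. One approach adds a confidence bonus to each Q-learning target (Jin et al., 2018). Another, introduced by Tiapkin et al. (2023), runs several copies of Q-learning with random learning rates and acts on the largest estimate. Their guarantee covers Staged-RandQL, which changes its policy only at the ends of increasingly long stages. RandomizedQ (Wang et al., 2025) mixes the staged estimate with a second, *agile* estimate, so that the policy can change after every observation.

Both analyses are much harder than the one for bonuses. Optimism is imported from a sharp theorem on Dirichlet tails, and the fluctuations of the dependent averaging weights are controlled through high moments. This leads to the following question.

> *Does the regret bound for agile randomized Q-learning have a short proof from first principles?*

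### 1.1 Main contribution

We give such a proof, and we identify a correction that any proof must make.

- **An elementary proof.** Theorem 1 gives the rate in Theorem 1 of Wang et al. (2025), under their parameter choices, with one logarithmic factor and no additive term. It uses only textbook inequalities and basic properties of the Gamma distribution.
- **Two settings in which the bound holds.** The proof covers the original algorithm when its free parameter $n_0$ is at least $HT$. It covers every $n_0>0$ if the mixing step is applied to all actions at the current state.
- **A counterexample to the unrestricted statement.** For the original algorithm with constant or polylogarithmic $n_0$, the claimed bound is false. Theorem 2 gives an MDP with two states and two actions on which the regret is $T/\mathrm{polylog}(T)$ with probability far above $\delta$.

Table 1 compares the two arguments.

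| Step | Wang et al. (2025) | This work |
|---|---|---|
| Optimism | Imported Gaussian lower bound for Dirichlet tails; three results on the divergence $\mathcal K_{\inf}$ | A fourth moment (Lemma 1) |
| Concentration of weights | Backward martingale, Rosenthal's inequality, moments of logarithmic order | One Chernoff bound (Lemma 2) |
| Agile ensemble | Moment formulas, a concentration lemma, a second recursion | Boundedness, plus Markov's inequality for the unmodified algorithm |

*Table 1: Ingredients of the two analyses.*

### 1.2 Related works

**Q-learning with bonuses.** The recursion that loses a factor $1+O(1/H)$ per step is due to Jin et al. (2018). We use its staged form from Zhang et al. (2020). We express regret through suboptimality gaps, as do Simchowitz and Jamieson (2019) and Yang et al. (2021).

**Q-learning with randomized exploration.** The closest works are Tiapkin et al. (2023) and Wang et al. (2025). We keep their plan for the staged ensemble: its weights are Dirichlet, each member is optimistic with constant probability, and a maximum amplifies that probability. This amplification also appears in Agrawal and Jia (2017). Agrawal et al. (2025) obtain the same rate for a different algorithm based on Gaussian sampling. They too must compare an optimistic target with the value of the action played. Miskala-Dinç and Prins (2026) study RandomizedQ empirically and report that its released code contains clipping absent from the pseudocode. Our results concern the algorithm in the paper.

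**Dirichlet tails and moment methods.** Tiapkin et al. (2022) and Belomestny et al. (2023) derive sharp Dirichlet tail bounds from integral representations of the density. We need only a constant lower bound near the mean, for which the classical fourth moment method suffices (Berger, 1997; Lesley and Rotar, 2003). Li and Tkocz (2021) give a bound of this kind for positively weighted Gamma sums. Applying Chernoff's bound to the Gamma representation is also known; see Riou and Honda (2020). Our use of $\log(1+y)\ge y-y^2$ follows Cesa-Bianchi et al. (2007) and Fan et al. (2015). The simplification comes from combining these tools so that the sampling error and the injected noise are measured by the same empirical sum of squares.

**Notation.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural. The notation $\widetilde O(\cdot)$ hides powers of $\log(SAHT/\delta)$.

## 2 Problem Setup

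**Finite-horizon MDPs.** There are $S$ states, $A$ actions and $H$ steps per episode. Playing $a$ in state $s$ at step $h$ earns a known reward $r_h(s,a)\in[0,1]$. The next state is drawn from an unknown distribution $P_{h,s,a}$. Every episode starts at $s_1$. We call $(h,s,a)$ a *triple*.

**Value functions and Bellman equations.** Let $V_h^\pi(s)$ be the expected reward collected by policy $\pi$ from state $s$ at step $h$ onward. The optimal values satisfy $V^\star_{H+1}=0$ and
$$Q_h^\star(s,a)=r_h(s,a)+P_{h,s,a}V^\star_{h+1},\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).$$

**Learning goal.** With $\pi^t$ denoting the policy of episode $t$, we wish to bound
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(V_1^\star-V_1^{\pi^t}\big)(s_1).$$

## 3 Agile Randomized Q-learning

### 3.1 Motivation

RandomizedQ builds its staged targets from the action with the largest staged estimate, but it plays the action with the largest mixed estimate. These two actions should have nearly the same staged estimate. If all actions at a state share one mixing rate, the difference is of order $H$ times that rate. In the original algorithm, each action keeps the rate from its own last visit. An abandoned action can then distort the targets indefinitely. We therefore consider both mixing rules.

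### 3.2 Algorithm description

Set $V_h^0=2(H-h+1)$ for $h\in[H+1]$. Each triple stores $J$ agile heads $\widetilde Q_h^j(s,a)$, $J$ staged heads $Q_h^{\flat,j}(s,a)$, a staged estimate $Q_h^\flat(s,a)$ and a policy value $Q_h(s,a)$. All start at $r_h(s,a)+V_{h+1}^0$. The state values $\widetilde V_h$ and $V_h^\flat$ start at $V_h^0$. We abbreviate $\widetilde Q_h=\max_j\widetilde Q_h^j$.

The visits to each triple are divided into consecutive stages $q=0,1,\dots$ of lengths
$$e_q=\lfloor x_q\rfloor,\qquad x_q=(1+1/H)^qH.$$
Given parameters $\kappa,n_0,\kappa^\flat,n_0^\flat>0$, the agent acts as follows in state $s$ at step $h$ of episode $t$. Ties are broken by any fixed rule.

1. **Act.** Play $a=\arg\max_bQ_h(s,b)$ and observe $s'$. Let $q$ be the stage of this visit. Let $m$ count the earlier visits to the triple, and let $m^\flat$ count those in stage $q$.
2. **Update the heads.** For each $j\in[J]$, draw independently
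$$w\sim\mathrm{Beta}\Big(\tfrac{H+1}{\kappa},\tfrac{m+n_0}{\kappa}\Big),\qquad w^\flat\sim\mathrm{Beta}\Big(\tfrac1{\kappa^\flat},\tfrac{m^\flat+n_0^\flat}{\kappa^\flat}\Big),$$
and set
$$\begin{aligned}\widetilde Q_h^j(s,a)&\leftarrow(1-w)\widetilde Q_h^j(s,a)+w\big(r_h(s,a)+\widetilde V_{h+1}(s')\big),\\ Q_h^{\flat,j}(s,a)&\leftarrow(1-w^\flat)Q_h^{\flat,j}(s,a)+w^\flat\big(r_h(s,a)+V^\flat_{h+1}(s')\big).\end{aligned}$$
3. **Refresh.** If this visit ends the stage, set $Q_h^\flat(s,a)\leftarrow\max_jQ_h^{\flat,j}(s,a)$ and $V_h^\flat(s)\leftarrow\max_bQ_h^\flat(s,b)$. Then return the staged heads of the triple to their initial value.
4. **Mix.** With $\eta_{t,h}=1/(\sqrt{x_q}+1)$, set
$$Q_h(s,b)\leftarrow\eta_{t,h}\widetilde Q_h(s,b)+(1-\eta_{t,h})Q_h^\flat(s,b).\tag{1}$$
*Entry-wise mixing*, the original rule, applies (1) only to $b=a$. *Row-wise mixing*, our repair, applies it to every action $b$.
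5. **Update the agile value.** Set $\widetilde V_h(s)\leftarrow\widetilde Q_h(s,\arg\max_bQ_h(s,b))$.

**Order of the updates.** We mix after refreshing, in agreement with the displayed update equation and the analysis of Wang et al. (2025). Their pseudocode lists these two operations in the opposite order. Theorem 1(a) and Theorem 2 hold in that order too (Remarks 2 and 3).

## 4 Theoretical Guarantee

### 4.1 Gap-independent regret guarantee

For $\delta\in(0,1)$ and $T\ge2$, let $\iota=\log(SAHT/\delta)$ and choose
$$J=\lceil c\iota\rceil,\qquad\kappa^\flat=c\iota,\qquad n_0^\flat=\lceil c\log(T)\,\kappa^\flat\rceil.\tag{2}$$
These are the choices of Wang et al. (2025). Their theorem prints $\kappa$ in the last formula, but their optimism lemma and its proof use $\kappa^\flat$, as we do.

**Theorem 1.** *Use the parameters (2) with a fixed constant $c\ge2304$, and let $\kappa>0$ be arbitrary. Suppose that either*

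*(a) mixing is row-wise and $n_0>0$ is arbitrary, or*

*(b) mixing is entry-wise and $n_0\ge HT$.*

*Then, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\le O\big(\iota\sqrt{H^5SAT}\big),$$
*where the implied constant depends only on $c$.*

The proof is in Appendices A–C. Part (b) is the original statement for a suitable choice of its free parameter, although so large a prior count slows the agile ensemble. Part (a) imposes no such restriction.

**Remark 1 (The staged algorithm).** Setting $\eta_{t,h}=0$ gives Staged-RandQL, and Proposition 1 below yields the same bound for it. The only lower bound on $n_0^\flat$ that we use is $n_0^\flat\ge\kappa^\flat$, so the factor $\log T$ in (2) can be dropped. Our unoptimized constants in $J$ and $\kappa^\flat$ are larger than those of Tiapkin et al. (2023).

**Proof idea.** A staged head is a weighted average with independent Gamma weights. Whether it exceeds a threshold is therefore decided by the sign of a sum of independent variables. For the sum that decides optimism, the inflation $\kappa^\flat$ makes the standard deviation at least twelve times any deficit in the mean. A fourth moment then gives optimism with constant probability. The agile ensemble enters the regret only through how far the played action is from maximizing $Q^\flat$.

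**Cost of the repair.** If $\widetilde Q_h$ is stored, row-wise mixing costs $O(A)$ operations per step, the same order as finding the greedy action. The policy is still updated at every step.

### 4.2 A gap in the original statement

The regret proof of Wang et al. (2025) uses the mixing rate of the played action for other actions in two places. One is the bound on $V_1^\star$ that follows their optimism lemma. The other is the comparison of the staged state value with the policy's state value. Under entry-wise mixing, those other actions may carry much larger rates. The next result shows that the conclusion itself can fail.

**Theorem 2.** *Fix $c>0$ and $p\ge0$. Let $H=3$, $S=A=2$ and $\delta=1/T$. Use entry-wise mixing with the parameters (2), any $\kappa>0$, and any $0<n_0\le\log^pT$. For all sufficiently large $T$, there are $\varepsilon\ge(\log T)^{-O(1)}$ and a deterministic MDP such that*
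$$\mathbb P\big(\mathrm{Regret}_T\ge\varepsilon\lfloor T/2\rfloor\big)\ge\varepsilon/2.$$

Since $\varepsilon/2>\delta$ for large $T$, no $\widetilde O(\sqrt T)$ bound holds with probability $1-\delta$. The theorem includes the value $n_0=1/S$ from the experiments of Wang et al. It also includes $\kappa=\kappa^\flat$, where the two readings of $n_0^\flat$ agree. Its proof, in Appendix D, is not needed for Theorem 1.

## 5 Conclusion

The $\widetilde O(\sqrt{H^5SAT})$ bound for randomized Q-learning follows from a fourth moment, a Chernoff bound and the usual staged recursion. Agile updates preserve it whenever the played action nearly maximizes the staged estimate. Row-wise mixing ensures this, while entry-wise mixing with a small prior count does not. We have not examined the gap-dependent or anytime results of Wang et al. (2025). Extending the argument to those settings is a natural next step.

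## References

- Agrawal, P., Agrawal, S. and Azati, A. (2025). Q-learning with posterior sampling. arXiv:2506.00917.
- Agrawal, S. and Jia, R. (2017). Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. *NeurIPS*.
- Belomestny, D., Ménard, P., Naumov, A., Tiapkin, D. and Valko, M. (2023). Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.
- Berger, B. (1997). The fourth moment method. *SIAM J. Comput.* 26, 1188–1207.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. *Electron. J. Probab.* 20.
- Jin, C., Allen-Zhu, Z., Bubeck, S. and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.
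- Lesley, F. D. and Rotar, V. I. (2003). Some remarks on lower bounds of Chebyshev's type for half-lines. *J. Inequal. Pure Appl. Math.* 4(5), Article 96.
- Li, J. and Tkocz, T. (2021). Tail bounds for sums of independent two-sided exponential random variables. arXiv:2109.14387.
- Miskala-Dinç, S. R. and Prins, A. (2026). ReversedQ: Opportunities for faster Q-learning in episodic online reinforcement learning. arXiv:2605.20592.
- Riou, C. and Honda, J. (2020). Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*.
- Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.
- Tiapkin, D., et al. (2022). Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. *NeurIPS*. arXiv:2209.14414.
- Tiapkin, D., et al. (2023). Model-free posterior sampling via learning rate randomization. *NeurIPS*. arXiv:2310.18186.
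- Wang, H., Xu, X. and Chi, Y. (2025). Provably efficient and agile randomized Q-learning. arXiv:2506.24005. We refer to the version with stage-dependent mixing rates.
- Yang, K., Yang, L. and Du, S. (2021). Q-learning with logarithmic regret. *AISTATS*.
- Zhang, Z., Zhou, Y. and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

## Appendix A. Notation and Preliminaries

A superscript $t$ on a table denotes its value at the start of episode $t$. The pair visited at step $h$ of that episode is $(s_h^t,a_h^t)$, and $e_h^t$ is the length of the stage containing that visit.

In Appendices B and C, let $L=\log(8SAHT/\delta)$. Since $T\ge2$, we have $L\le4\iota$. Hence (2) with $c\ge2304$ gives
$$n_0^\flat\ge\kappa^\flat\ge576L,\qquad J\ge144L.\tag{3}$$

**Boundedness.** The updates take only convex combinations and maxima. By induction, every Q-entry of a triple stays in $[r_h(s,a),\,r_h(s,a)+V_{h+1}^0]$, and every state value stays in $[0,V_h^0]$. All therefore lie in $[0,2H]$.

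**Stage lengths.** Put $\rho=(1+1/H)^2\le4$. Since $e_q\ge H$, we have $x_q\le e_q+1\le(1+1/H)e_q$. Thus
$$e_{q+1}\le\rho e_q,\qquad e_0+\dots+e_q\le(H+1)x_q\le4He_q.\tag{4}$$
In particular, the $m$-th visit to a triple lies in a stage of length at least $m/(4H)$. If $N_h(s,a)$ is the final number of visits, Cauchy–Schwarz gives
$$\sum_{t=1}^T\frac1{\sqrt{e_h^t}}\le\sum_{s,a}\sum_{m=1}^{N_h(s,a)}2\sqrt{\frac Hm}\le4\sqrt{HSAT}.\tag{5}$$

**Gamma distribution.** A $\mathrm{Gamma}(\alpha)$ variable $G$ has mean $\alpha$, variance $\alpha$ and fourth cumulant $6\alpha$. For $\lambda<1$, it satisfies $\mathbb E\,\mathrm e^{\lambda G}=(1-\lambda)^{-\alpha}$. If $G'\sim\mathrm{Gamma}(\alpha')$ is independent of $G$, then $G/(G+G')\sim\mathrm{Beta}(\alpha,\alpha')$ is independent of $G+G'\sim\mathrm{Gamma}(\alpha+\alpha')$.

**An elementary inequality.** The derivative of $\log(1+y)-y+y^2$ is $y(1+2y)/(1+y)$, so
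$$\mathrm e^{y-y^2}\le1+y\qquad\text{for }|y|\le1/2.\tag{6}$$

## Appendix B. Reformulation of the Update with Independent Weights

Fix a triple $(h,s,a)$, a stage of length $n$, and a head $j$. Take independent $G_i\sim\mathrm{Gamma}(\alpha_i)$, where
$$\alpha_0=n_0^\flat/\kappa^\flat,\qquad\alpha_1=\dots=\alpha_n=1/\kappa^\flat.$$
Let $w_i^\flat=G_i/(G_0+\dots+G_i)$. By induction on $i$, the variables $w_1^\flat,\dots,w_i^\flat$ and $G_0+\dots+G_i$ are mutually independent. Moreover, $w_i^\flat$ has the Beta law prescribed for the $i$-th visit of the stage. We may therefore use these ratios as the learning rates.

With these rates, the update computes a running weighted mean. The head ends the stage at $r_h(s,a)+\langle y\rangle_j$, where
$$\langle y\rangle_j=\frac{\sum_{i=0}^nG_iy_i}{\sum_{i=0}^nG_i}.\tag{7}$$
Here $y_0=V^0_{h+1}$, and $y_i=V_{h+1}^{\flat,t}(s_{h+1}^t)$ if the $i$-th visit occurs in episode $t$. Different heads use independent copies of $(G_i)$.

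### B.1 Anti-concentration

**Lemma 1.** *Let $X_1,\dots,X_n\in[0,b]$ be i.i.d. with mean $\mu$ and independent of the weights. Let $X_0=2b$. Under (3),*
$$\mathbb P\Big(\max_j\langle X\rangle_j<\mu\Big)\le(n+2)\mathrm e^{-L}.$$

*Proof.* The case $b=0$ is trivial. Otherwise, put $u_i=(X_i-\mu)/b\in[-1,1]$ for $i\in[n]$, and let $v=\sum_iu_i^2$. Since $X_0-\mu\ge b$, a head satisfies $\langle X\rangle_j\ge\mu$ whenever
$$Z:=G_0+\sum_{i=1}^nG_iu_i\ge0.$$

*The data.* For $0<\lambda\le1/2$, inequality (6) gives
$$\mathbb E\exp\Big(-\lambda\sum_iu_i-\lambda^2v\Big)\le\prod_i\mathbb E(1-\lambda u_i)=1.$$
By Markov's inequality, $-\sum_iu_i\le L/\lambda+\lambda v$ except with probability $\mathrm e^{-L}$. Apply this to $\lambda=\sqrt{L/(n_0^\flat+k)}$ for each $k=0,\dots,n$. Then select $k=\lfloor v\rfloor$, for which $v\le n_0^\flat+k\le n_0^\flat+v$. Except with probability $(n+1)\mathrm e^{-L}$, we obtain
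$$\sum_iu_i\ge-2\sqrt{L(n_0^\flat+v)}.\tag{8}$$

*The weights.* Condition on data satisfying (8). By (3),
$$\sigma^2:=\operatorname{Var}Z=\frac{n_0^\flat+v}{\kappa^\flat}\ge1,\qquad\mathbb EZ=\frac{n_0^\flat+\sum_iu_i}{\kappa^\flat}\ge-2\sigma\sqrt{\frac L{\kappa^\flat}}\ge-\frac\sigma{12}.$$
Let $Y=(Z-\mathbb EZ)/\sigma$. Cumulants of independent variables add, so
$$\mathbb EY^4=3+\frac{6(n_0^\flat+\sum_iu_i^4)}{\kappa^\flat\sigma^4}\le3+\frac6{\sigma^2}\le9.$$
Hölder's inequality gives $1=\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$, whence $\mathbb E|Y|\ge1/3$. Using $\mathbb EY=0$ and then Cauchy–Schwarz,
$$\frac16\le\mathbb E\max(Y,0)\le\frac1{12}+\sqrt{\mathbb P(Y\ge1/12)}.$$
Thus $\mathbb P(Z\ge0)\ge\mathbb P(Y\ge1/12)\ge1/144$. The heads are conditionally independent, so all of them fail with probability at most $\mathrm e^{-J/144}\le\mathrm e^{-L}$. ∎

### B.2 Concentration

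Define $\beta=\sqrt{n_0^\flat}+2\sqrt{\kappa^\flat(L+\log J)}$. Then $\beta\ge\sqrt L\ge1$, and (2) gives $\beta=O(\iota)$.

**Lemma 2.** *For fixed $y_0,\dots,y_n\in[0,1]$,*
$$\mathbb P\Big(\max_j\langle y\rangle_j>\frac1n\sum_{i=1}^ny_i+\frac\beta{\sqrt n}\Big)\le\mathrm e^{-L}.$$

*Proof.* Let $\bar\alpha=\sum_{i=0}^n\alpha_i\ge n/\kappa^\flat$ and $\bar y=\sum_{i=0}^n\alpha_iy_i/\bar\alpha$. The weight of $y_0$ in $\bar y$ is $n_0^\flat/(n_0^\flat+n)\le\sqrt{n_0^\flat/n}$. It therefore suffices to show that $\mathbb P(\langle y\rangle_j>\bar y+\theta)\le\mathrm e^{-L}/J$ for $\theta=2\sqrt{\kappa^\flat(L+\log J)/n}$.

This event is empty if $\bar y+\theta\ge1$. Otherwise, $z_i=y_i-\bar y-\theta$ lies in $[-1,1]$, and $\lambda=\theta/2$ is at most $1/2$. Chernoff's bound and (6) give
$$\mathbb P\Big(\sum_{i=0}^nG_iz_i>0\Big)\le\prod_{i=0}^n(1-\lambda z_i)^{-\alpha_i}\le\exp\Big(\sum_{i=0}^n\alpha_i(\lambda z_i+\lambda^2)\Big)=\mathrm e^{-\bar\alpha\theta^2/4}\le\frac{\mathrm e^{-L}}J.\qquad∎$$

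## Appendix C. Analysis: Gap-independent Regret Bound

Define the *defect* of a visit as
$$g_h^t=\max_aQ_h^{\flat,t}(s_h^t,a)-Q_h^{\flat,t}(s_h^t,a_h^t)\ge0.$$
The following proposition, proved in Appendix C.2, reduces Theorem 1 to a bound on the defects.

**Proposition 1.** *Assume (3). For either mixing rule and any mixing rates in $[0,1]$ determined by the stage index, with probability at least $1-3\delta/4$,*
$$\mathrm{Regret}_T\le\mathrm e^2\sum_{t,h}g_h^t+O\big(\beta\sqrt{H^5SAT}\big).$$

### C.1 Proof of Theorem 1

It suffices to show that $\sum_tg_h^t=O(\sqrt{H^3SAT})$ for all $h$, outside an event of probability $\delta/4$.

**Part (a).** At the first visit to a state at step $h$, the rows of $Q_h$ and $Q_h^\flat$ agree, so $g_h^t=0$. Otherwise, let $\tau<t$ be the latest episode with $s_h^\tau=s_h^t$. The entire row $Q_h^t(s_h^t,\cdot)$ has the form (1) with the single rate $\eta_{\tau,h}$. Since $a_h^t$ maximizes this row and $\widetilde Q_h\in[0,2H]$,
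$$g_h^t\le\frac{2H\eta_{\tau,h}}{1-\eta_{\tau,h}}\le\frac{2H}{\sqrt{e_h^\tau}}.$$
The map $t\mapsto\tau$ is injective, so (5) gives $\sum_tg_h^t\le8\sqrt{H^3SAT}$.

**Part (b).** Let $w_0^j,w_1^j,\dots$ be the agile learning rates of head $j$ at a triple, drawn in advance. After $m$ visits, this head puts weight at least $1-\sum_{k<m}w_k^j$ on its initial value. That value is an upper bound on $Q_h^\flat(s,a)$, so
$$\widetilde Q_h^j(s,a)\ge Q_h^\flat(s,a)-2H\sum_{k<m}w_k^j.$$
We have $\mathbb Ew_k^j\le(H+1)/n_0\le2/T$. By Markov's inequality, the sum is at most $4m/T$ with probability at least $1/2$. Except with probability $SAHT\,2^{-J}\le\delta/8$, some head satisfies this bound for each triple and each $m\in[T]$.

By (4), the mixing rate at the $m$-th visit is at most $2\sqrt{H/m}$. Hence every entry satisfies, at all times,
$$Q_h(s,a)\ge Q_h^\flat(s,a)-16H\sqrt{H/T}.$$
The played entry is either at its initial value or was last mixed in its current or preceding stage, at a rate of at most $2/\sqrt{e_h^t}$. It therefore satisfies $Q_h^t\le Q_h^{\flat,t}+4H/\sqrt{e_h^t}$. Since it maximizes its row of $Q_h^t$,
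$$g_h^t\le16H\sqrt{H/T}+4H/\sqrt{e_h^t}.$$
By (5), $\sum_tg_h^t\le32\sqrt{H^3SAT}$. ∎

**Remark 2.** Suppose that row-wise mixing precedes the refresh. A row is then out of date only at the first visit to its state after a stage ends. At most $\sum_t1/e_h^t\le4\sqrt{HSAT}$ stages end at step $h$, and each adds at most $2H$ to the defects. Part (a) thus remains valid.

### C.2 Proof of Proposition 1

**Step 1: a good event.** Draw all randomness in advance. Each triple receives an i.i.d. list of next states, its agile learning rates, and its Gamma weights for every stage and head.

Fix a triple and a stage $q$ with $e_0+\dots+e_q\le T$, and let $n=e_q$. Let $X_1,\dots,X_n\in[0,H-h]$ be the values of $V_{h+1}^\star$ at the next states assigned to this stage. Put $X_0=2(H-h)$ and $\mu=P_{h,s,a}V^\star_{h+1}$. Except with probability $(n+4)\mathrm e^{-L}$,
$$\max_j\langle X\rangle_j\ge\mu,\qquad\frac1n\sum_{i=1}^nX_i\le\mu+\frac{H\beta}{\sqrt n},\qquad\max_j\langle y\rangle_j\le\frac1n\sum_{i=1}^ny_i+\frac{2H\beta}{\sqrt n}.\tag{9}$$
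The third inequality is asserted only if the stage is completed, with $y$ as in (7).

The first inequality is Lemma 1, and the second is Hoeffding's inequality. For the third, the weights of a stage affect no action and no target until its refresh. Thus the completion of the stage and its targets $y$ are determined by the other random variables. Condition on those variables and apply Lemma 2 to $y/(2H)$.

The lengths of these stages sum to at most $T$ for each triple. So (9) holds for all of them except with probability $5SAHT\,\mathrm e^{-L}=5\delta/8$. We work on this event in Steps 2 and 3.

**Step 2: optimism.** We claim that $Q^\flat\ge Q^\star$ and $V^\flat\ge V^\star$ at all times. This holds initially. If it holds until some refresh, then $y_i\ge X_i$ throughout that stage. By (7) and (9), the refreshed estimate is at least $r_h(s,a)+\mu=Q_h^\star(s,a)$. Maximizing over actions preserves $V_h^\flat\ge V_h^\star$.

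**Step 3: the recursion.** Define the nonnegative quantities
$$\xi_h^t=(V_h^{\flat,t}-V_h^\star)(s_h^t),\qquad\Delta_h^t=V_h^\star(s_h^t)-Q_h^\star(s_h^t,a_h^t).$$
We always have $\xi_h^t+\Delta_h^t\le2H$. We use this bound for visits in stage $0$, of which step $h$ has at most $\min(T,HSA)\le\sqrt{HSAT}$.

For a visit in stage $q\ge1$, let $I$ be the set of episodes in the preceding stage of the same triple. The state has been refreshed, so $V_h^{\flat,t}(s_h^t)=\max_aQ_h^{\flat,t}(s_h^t,a)$. The last two inequalities of (9), together with $e_{q-1}\ge e_h^t/4$, give
$$\xi_h^t+\Delta_h^t=g_h^t+(Q_h^{\flat,t}-Q_h^\star)(s_h^t,a_h^t)\le g_h^t+\frac1{e_{q-1}}\sum_{\ell\in I}\xi_{h+1}^\ell+\frac{6H\beta}{\sqrt{e_h^t}}.$$
Now sum over $t$. A term $\xi_{h+1}^\ell$ from stage $q-1$ appears only for visits in stage $q$ of the same triple. Its total coefficient is therefore at most $e_q/e_{q-1}\le\rho$. Using (5), we get
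$$\sum_t(\xi_h^t+\Delta_h^t)\le\rho\sum_t\xi_{h+1}^t+\sum_tg_h^t+26\beta\sqrt{H^3SAT}.$$
Multiply by $\rho^{h-1}\in[1,\mathrm e^2]$ and sum over $h$. The $\xi$ terms telescope. Since $\xi_1^t\ge0$ and $\xi_{H+1}^t=0$,
$$\sum_{t,h}\Delta_h^t\le\mathrm e^2\Big(\sum_{t,h}g_h^t+26\beta\sqrt{H^5SAT}\Big).\tag{10}$$

**Step 4: regret.** By the Bellman equations, the conditional mean of $\sum_h\Delta_h^t\in[0,H^2]$, given the history before episode $t$, is $(V_1^\star-V_1^{\pi^t})(s_1)$. The Azuma–Hoeffding inequality gives
$$\mathrm{Regret}_T\le\sum_{t,h}\Delta_h^t+H^2\sqrt{TL}$$
except with probability $\mathrm e^{-L}\le\delta/8$. Combining this with (10) completes the proof. ∎

## Appendix D. Analysis: Failure of Entry-wise Mixing

We prove Theorem 2. Throughout, $T$ is sufficiently large in terms of $c$ and $p$. Set
$$\Lambda=\lceil Jn_0^\flat(n_0+4)^4\log^2T\rceil,\qquad\varepsilon=\Lambda^{-13}.$$
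Then $\Lambda$ tends to infinity and is polylogarithmic in $T$. Also, $n_0^\flat\ge\kappa^\flat\ge2$.

### D.1 The MDP and the learning rates

The states are $\mathsf L,\mathsf R$ and the actions are $1,2$. The MDP has a parameter $\gamma\in(0,1)$.

- At step 1, action $1$ pays $0$ and leads to $\mathsf L$. Action $2$ pays $\varepsilon$ and leads to $\mathsf R$.
- At steps 2 and 3, action $1$ pays $1$ and action $2$ pays $0$, except that $r_2(\mathsf L,2)=1-\gamma$. All these transitions lead to $\mathsf L$.

Every episode that begins with action $1$ has regret at least $\varepsilon$.

Draw the learning rates in advance; their law does not depend on $\gamma$. For each triple, define the following quantities.

- $M(m)$ is the largest weight that a staged head puts on its initial value in the last stage completed within $m$ visits. If no stage is complete, $M(m)=1$.
- $D(m)=\max_j\prod_{k=1}^{m-1}(1-w_k^j)$, where $w_0^j,w_1^j,\dots$ are the agile rates.
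- $\eta(m)$ is the mixing rate at the $m$-th visit.

The stage of the $m$-th visit satisfies $m/12\le x_q\le3m$, so
$$\frac1{3\sqrt m}\le\eta(m)\le\min\Big(\frac12,\frac4{\sqrt m}\Big).\tag{11}$$

**Lemma 3.** *With probability at least $1/2$, every triple satisfies*
$$1/m\le M(m)\le\Lambda/m,\qquad D(m)\le\Lambda/m^2\qquad\text{for all }m\in[T].\tag{12}$$

*Proof.* In a stage of length $n$, the weight $W$ on the initial value has law $\mathrm{Beta}(n_0^\flat/\kappa^\flat,n/\kappa^\flat)$, by (7). It stochastically dominates $\mathrm{Beta}(1,n/\kappa^\flat)$, so
$$\mathbb P(W\ge1/n)\ge(1-1/n)^{n/\kappa^\flat}\ge1/2.$$
Also $\mathbb EW\le n_0^\flat/n$. Hence the maximum over heads lies in $[1/n,\Lambda/(22n)]$ except with probability $2^{-J}+22Jn_0^\flat/\Lambda$. There are $O(\log T)$ relevant stages, so these probabilities sum to $o(1)$. By (4), the last stage completed within $m\ge3$ visits has length $n\in[m/22,m]$. This proves the bounds on $M$.

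For the agile rates,
$$\mathbb ED(m)\le J\prod_{k=1}^{m-1}\frac{k+n_0}{k+n_0+4}\le\frac{J(n_0+4)^4}{m^4}.$$
By Markov's inequality, the bound on $D$ fails at a given triple with probability at most $\sum_mm^{-2}/\log^2T=o(1)$. ∎

### D.2 Proof of Theorem 2

Fix learning rates satisfying (12).

At step 3, all Q-entries equal the rewards, so action $1$ is always played. The values $\widetilde V_3(\mathsf L)$ and $V_3^\flat(\mathsf L)$ drop from $2$ to $1$ after episodes $1$ and $3$, respectively. The first two stages have lengths $3$ and $4$. Consequently, after $m$ visits, a step-2 triple with reward $r$ satisfies
$$r+1\le\widetilde Q_2\le r+1+D(m),\qquad Q_2^\flat\ge r+1+M(m),\tag{13}$$
with equality in the last bound when $m\ge7$.

In particular, action $1$ at step 2 always has $Q_2>2$. The entry $(2,\mathsf R,2)$ starts at $2$ and is never played. It follows that $V_2^\flat(\mathsf R)\le2+\Lambda/m$ after $m\ge7$ visits to $\mathsf R$.

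**Step 1: an abandoned action keeps $V_2^\flat(\mathsf L)$ too high.** For the triple $(2,\mathsf L,2)$, let $u=\min_{m\le\Lambda^8}M(m)$, and let $k$ be the first minimizer. By (12),
$$\Lambda^{-8}\le u\le\Lambda^{-7},\qquad k\ge1/u,\qquad D(k)\le\Lambda u^2\le u/2.$$
Suppose that
$$\gamma\in[u-5\varepsilon,\;u-4\varepsilon]\subset(0,1).\tag{14}$$
If this triple receives $k$ visits, then (11) and (13) give
$$Q_2(\mathsf L,2)\le2-\gamma+u-\frac{\eta(k)u}2\le2+5\varepsilon-\frac{\Lambda^{-12}}6<2,$$
and it is never played again. Its visit count thus never exceeds $k$. By (13), at all times,
$$V_2^\flat(\mathsf L)\ge Q_2^\flat(\mathsf L,2)\ge2-\gamma+u\ge2+4\varepsilon,\qquad\widetilde V_2(\mathsf L)\ge2-\gamma.$$

**Step 2: the suboptimal first action stays attractive.** After $m\ge1$ visits to $(1,s_1,1)$, we have $\widetilde Q_1(s_1,1)\ge2-\gamma$ and
$$Q_1^\flat(s_1,1)\ge4M(m)+(1-M(m))(2+4\varepsilon)\ge2+4\varepsilon+1/m.$$
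Using (11) and $\gamma^2\le\Lambda^{-14}=\varepsilon/\Lambda$, we obtain
$$Q_1(s_1,1)\ge2+2\varepsilon+\frac1{2m}-\frac{4\gamma}{\sqrt m}\ge2+2\varepsilon-8\gamma^2\ge2+\frac{3\varepsilon}2.$$
The initial value $4$ also satisfies this bound.

**Step 3: the optimal first action is abandoned.** Suppose that $(1,s_1,2)$ reaches $\lceil T/2\rceil$ visits. By (4), its last completed stage began after $\Omega(T)$ visits, each of which also visited $\mathsf R$. All values of $V_2^\flat(\mathsf R)$ used in that stage are therefore at most $2+O(\Lambda/T)$. By (11) and (12),
$$Q_1(s_1,2)\le2+\varepsilon+O(\Lambda/T+T^{-1/2})<2+\frac{3\varepsilon}2.$$
By Step 2, this action is never played again. Hence (12) and (14) imply $\mathrm{Regret}_T\ge\varepsilon\lfloor T/2\rfloor$.

**Step 4: fixing the MDP.** Draw $\gamma$ uniformly from $(0,1)$, independently of the learning rates. The interval in (14) has length $\varepsilon$ and depends only on those rates. By Lemma 3, conditions (12) and (14) hold together with probability at least $\varepsilon/2$. By Fubini's theorem, the same lower bound holds for some fixed $\gamma$. ∎

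**Remark 3.** If mixing precedes the refresh, use visit $k+1$ in Step 1. Since visit $k$ ends a stage, $M(k+1)=M(k)=u$, and $D(k+1)\le D(k)$. Steps 2 and 3 then use the staged estimate from one visit earlier, which obeys the same bounds. Theorem 2 therefore holds in either order.
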